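# A TWO-TERM MINIMAX EXPANSION FOR ROBUST ESTIMATION OF ERROR SCALE IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghement, Ruiz and Zamar derived the maxbias and breakdown point of M-estimators of error scale built from consecutive differences. We determine how well *any* estimator can do. We assume a known, smooth, symmetric nominal error density with monotone likelihood ratio in scale, such as the normal. The regression curve is Hölder continuous of order $\alpha\le1$ and the design is equally spaced. Outliers make up an expected fraction of at most $\epsilon\in(0,1/2)$. They occur independently of each other and of the errors, with possibly unequal probabilities, and their values may depend on all the data. We prove that the minimax logarithmic error, at any fixed confidence level above one half, is
$$B^*(\epsilon)+\Theta\big(n^{-2\alpha/(3\alpha+1)}\big).$$
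The constant $B^*(\epsilon)$ is explicit and is strictly smaller than the maxbias of every estimator covered by the earlier theory. The expansion is attained by an estimator that pools shortest intervals across blocks of responses. It uses $\epsilon$ but not $\alpha$. For each earlier estimator with breakdown point $1/2$, we also construct an estimator that does not use $\epsilon$ and has strictly smaller explosion and implosion biases at every $\epsilon\in(0,1/2)$.

KEYWORDS AND PHRASES: Breakdown point, coupling, cube-root asymptotics, error scale, maxbias, minimax, nonparametric regression, shorth.

## 1. Introduction

A robust smoother needs an estimate of the error scale to decide which residuals are large. When a fixed fraction of the responses are outliers, that estimate has a bias which does not vanish with the sample size. It is therefore natural to ask how small the worst bias can be made, and how quickly this limit can be approached.

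Without outliers, the usual estimators are based on differences of responses (Rice, 1984). For normal errors, equally spaced design points and a regression curve of Hölder order $\alpha$, the optimal rate is $\max\{n^{-1/2},n^{-2\alpha}\}$ (see Wang, Brown, Cai and Levine, 2008). Robust regression-free estimators were proposed by Rousseeuw and Hubert (1996) and Boente, Fraiman and Meloche (1997). The closest work to ours is Ghement, Ruiz and Zamar (2006), hereafter GRZ. For Lipschitz curves and independent, identically distributed contaminated errors, they proved that M-estimators based on consecutive differences are asymptotically normal. They also found the maxbias of these estimators and identified those with breakdown point $1/2$. Boente, Ruiz and Zamar (2010) treated heteroscedastic errors. More recently, Cunen and Hjort (2026) studied quantiles of consecutive differences, and González Cázares and Jaramillo (2026) studied weighted order statistics for weakly sparse signals. These papers analyze particular families of estimators.

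Optimal bias has been studied in parametric models. Martin and Zamar (1989, 1993) minimized the maxbias within classes of M-estimators of scale. He and Simpson (1993), following Huber (1964), obtained lower bounds from overlapping contamination neighbourhoods. Our constant $B^*(\epsilon)$ is a bound of this classical type.

In this paper, we show that for nominal densities with monotone likelihood ratio in scale the bound is attained with an unknown regression curve, even if the outliers cluster or depend on the good data. We also find the exact order of the second term. For the identically distributed errors and Lipschitz curves of GRZ it is $n^{-1/2}$. In the larger outlier model, with equally spaced design, it is $n^{-2\alpha/(3\alpha+1)}$. In that model a root-$n$ remainder therefore requires $\alpha=1$, whereas $\alpha=1/4$ suffices for clean normal data. To our knowledge, this rate and the coupling behind its lower bound are new.

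Section 2 describes the model and Section 3 the estimators. Section 4 defines $B^*(\epsilon)$. The main result, Theorem 2, is in Section 5. Section 6 compares maxbias curves and breakdown points with those of GRZ, and Section 7 discusses limitations. Proofs are deferred to the Appendix.

## 2. Nonparametric Regression Model

We observe $Y_1,\dots,Y_n$ at fixed points $0\le x_1\le\dots\le x_n\le1$. Outside an unobserved set $O$ of outliers,
$$Y_i=g(x_i)+\sigma Z_i,\qquad i\notin O. \tag{1}$$
The $Z_i$ are independent with known distribution $F_0$, and $\sigma>0$ is to be estimated. The indicators $I(i\in O)$ are independent of each other and of the $Z_i$, with
$$\epsilon_i=P(i\in O),\qquad \frac1n\sum_{i=1}^n\epsilon_i\le\epsilon. \tag{2}$$
The responses $Y_i$, $i\in O$, are arbitrary random variables and may depend on everything else. Taking $\epsilon_i\in\{0,1\}$ gives any fixed set of at most $\epsilon n$ outliers.

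We use the following assumptions.

**(A1)** $|g(x)-g(y)|\le L\sigma|x-y|^\alpha$ for all $x,y$, where $0<\alpha\le1$ and $L>0$.

**(A2)** $\max_i(x_{i+1}-x_i)\le D/n$ for a constant $D$.

**(A3)** $F_0$ has an even, positive, continuously differentiable density $f_0$, and $\psi(y)=-yf_0'(y)/f_0(y)$ is strictly increasing on $[0,\infty)$.

Assumption (A3) is stronger than the symmetric unimodality assumed by GRZ. It holds for the normal, logistic and all Student distributions.

Let $\mathcal P_n(\epsilon,\alpha,L)$ be the class of models satisfying (1), (2) and (A1). Let $\mathcal P_n^0(\epsilon,\alpha,L)$ be the subclass in which the errors $Y_i-g(x_i)$ are independent with common distribution $(1-\epsilon)F_0(\cdot/\sigma)+\epsilon H$, with $H$ absolutely continuous. For $\alpha=1$ this is the model of GRZ.

For $\delta\in(0,1/2)$, we measure the worst error of an estimator over a class $\mathcal P$ by
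$$R_\delta(\widehat\sigma;\mathcal P)=\inf\Big\{r\ge0:\ \sup_{\mathcal P}P\big(|\log(\widehat\sigma/\sigma)|>r\big)\le\delta\Big\}.$$
This is a finite-sample version of the maxbias under logarithmic loss.

## 3. Pooled Shorth Estimator of Error Scale

For $1\le m\le n$, split $\{1,\dots,n\}$ into blocks $B$ of consecutive indices with $m\le|B|<2m$. For $j=1,\dots,|B|$, let $d_{B,j}$ be half the length of the shortest closed interval containing $j$ responses from block $B$. These $n$ numbers are computed from differences of responses. Their empirical distribution function is
$$\widehat A_m(s)=\frac1n\sum_B\max_{\mu}\#\{i\in B:|Y_i-\mu|\le s\}. \tag{3}$$
We call its quantile
$$\widehat Q_m(p)=\inf\{s\ge0:\widehat A_m(s)\ge p\}$$
the *pooled shorth* of order $p$, with $\widehat Q_m(p)=\infty$ for $p>1$. It is scale equivariant. Its nominal counterparts are
$$A(s)=P(|Z_1|\le s),\qquad Q=A^{-1}.$$

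EXAMPLE 1. *With one block, $2\widehat Q_m(1/2)$ is the length of the shortest half of the sample (Grübel, 1988). With blocks of size two and $p>1/2$, $2\widehat Q_m(p)$ is a quantile of non-overlapping absolute consecutive differences.*

EXAMPLE 2. *The pooled median is $\widehat Q_m(1/2)/Q(1/2)$. It does not require a value for $\epsilon$.*

The counts in (3) are added before a quantile is taken. Thus no individual block needs a majority of good observations.

## 4. Indistinguishable Scales

For $\epsilon_1,\epsilon_2\ge0$ with $\epsilon_1+\epsilon_2<1$, define
$$\rho(\epsilon_1,\epsilon_2)=\max\big\{r\ge1:\ (1-\epsilon_1)A(s)\le\epsilon_2+(1-\epsilon_2)A(s/r)\ \text{ for all }s>0\big\}. \tag{4}$$
By Lemma 1 in the Appendix, under (A3) a single error distribution can arise both from scale $1$ with contamination $\epsilon_1$ and from scale $\rho(\epsilon_1,\epsilon_2)$ with contamination $\epsilon_2$.

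For $\epsilon\in(0,1/2)$, put
$$\rho_\epsilon=\rho(\epsilon,\epsilon),\qquad B^*(\epsilon)=\tfrac12\log\rho_\epsilon .$$
The densities of $Z_1$ and $\rho_\epsilon Z_1$ cross at a unique point $c_\epsilon>0$, and the same lemma gives
$$p_\epsilon:=(1-\epsilon)A(c_\epsilon)=\epsilon+(1-\epsilon)A(c_\epsilon/\rho_\epsilon). \tag{5}$$

## 5. Asymptotics

The regression curve affects our bounds only through
$$v_m=\frac1n\sum_B\min_\mu\sum_{i\in B}\min\Big\{1,\frac{(g(x_i)-\mu)^2}{\sigma^2}\Big\}.$$
Under (A1) and (A2), $v_m\le L^2(2Dm/n)^{2\alpha}$.

**THEOREM 1.** *Assume (1), (2) and (A3). Let $p,\delta\in(0,1)$ and $0\le\epsilon<\min\{p,1-p\}$. There is a constant $C=C(F_0,p,\epsilon,\delta)$ such that, if $v_m+m^{-2/3}+n^{-1/2}\le1/C$, then with probability at least $1-\delta$,*
$$Q\Big(\frac{p-\epsilon}{1-\epsilon}\Big)-C\big(m^{-2/3}+n^{-1/2}\big)\ \le\ \frac{\widehat Q_m(p)}\sigma\ \le\ Q\Big(\frac p{1-\epsilon}\Big)+C\big(v_m+n^{-1/2}\big).$$

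The leading terms are the extreme limits of the $p$-quantile of the $|Y_i-g(x_i)|/\sigma$, which requires knowledge of $g$. The term $m^{-2/3}$ comes from maximizing over $\mu$ in (3), a cube-root effect of the kind studied by Kim and Pollard (1990).

The lower bound in Theorem 1 does not involve $g$. This allows the data to select the block size. Let $\mathcal M_n$ be the set of powers of two in $[1,n^{3/4}]$, and define
$$\widehat\sigma_n^*=\frac{\sqrt{\rho_\epsilon}}{c_\epsilon}\ \min_{m\in\mathcal M_n}\widehat Q_m\big(p_\epsilon+\lambda m^{-2/3}\big). \tag{6}$$
The constant $\lambda$, specified in the proof, depends only on $\epsilon$ and $F_0$.

**THEOREM 2.** *Assume (A3), and fix $\epsilon,\delta\in(0,1/2)$, $\alpha\in(0,1]$ and $L>0$. There are constants $C_1,C_2>0$ such that the following hold for all large $n$.*

*(i) Under (A2),*
$$R_\delta\big(\widehat\sigma_n^*;\mathcal P_n(\epsilon,\alpha,L)\big)\le B^*(\epsilon)+C_1n^{-2\alpha/(3\alpha+1)}.$$

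*(ii) If $x_i=i/n$, every estimator $\widehat\sigma$ satisfies*
$$R_\delta\big(\widehat\sigma;\mathcal P_n(\epsilon,\alpha,L)\big)\ge B^*(\epsilon)+C_2n^{-2\alpha/(3\alpha+1)}.$$

*(iii) For any design, every estimator $\widehat\sigma$ satisfies*
$$R_\delta\big(\widehat\sigma;\mathcal P_n^0(\epsilon,\alpha,L)\big)\ge B^*(\epsilon)+C_2n^{-1/2}.$$

Parts (i) and (ii) give the expansion in the abstract. Parts (i) and (iii), with $\alpha=1$, show that the minimax error in the model of GRZ is $B^*(\epsilon)+\Theta(n^{-1/2})$, and that $\widehat\sigma_n^*$ attains it.

## 6. Robustness Properties

### 6.1. Maxbias

The estimators covered by the theory of GRZ have the form
$$\inf\Big\{s>0:\frac1{n-1}\sum_{i=1}^{n-1}\chi\Big(\frac{Y_{i+1}-Y_i}{as}\Big)\le b\Big\}. \tag{7}$$
Here $\chi$ is even and twice continuously differentiable. On $[0,\infty)$ it increases strictly from $\chi(0)=0$ until it reaches $1$, and is constant afterwards. The constants satisfy $E\chi(Z_1)=E\chi((Z_2-Z_1)/a)=b$.

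By Propositions 1 and 2 of GRZ, the supremum $S^+(\epsilon)$ and infimum $S^-(\epsilon)$ of the limits of (7) in their model with $\sigma=1$ solve, respectively,
$$(1-\epsilon)^2E\chi\Big(\frac{Z_2-Z_1}{as}\Big)+\epsilon(2-\epsilon)=b, \tag{8}$$
$$(1-\epsilon)^2E\chi\Big(\frac{Z_2-Z_1}{as}\Big)+2\epsilon(1-\epsilon)E\chi\Big(\frac{Z_1}{as}\Big)=b. \tag{9}$$
They equal $\infty$ and $0$, respectively, when there is no solution. The logarithmic maxbias is $\max\{\log S^+,-\log S^-\}$.

**PROPOSITION 1.** *Under (A3), every estimator (7) satisfies $S^+(\epsilon)\ge(1-\epsilon)^{-2}$. Moreover,*
$$S^+(\epsilon_1)>\rho(\epsilon_1,\epsilon_2)S^-(\epsilon_2)$$
*for all $\epsilon_1,\epsilon_2\in[0,1/2)$ that are not both zero. In particular, its logarithmic maxbias exceeds $B^*(\epsilon)$ for every $\epsilon\in(0,1/2)$.*

At the normal model, $c_\epsilon^2=2\log\rho_\epsilon/(1-\rho_\epsilon^{-2})$. Equation (5) then gives $B^*(\epsilon)\sim\epsilon/(4f_0(1))\approx1.03\,\epsilon$ as $\epsilon\to0$, while every estimator (7) has logarithmic maxbias at least $2\epsilon$. Table 1 gives rounded values.

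TABLE 1: Logarithmic maxbias at the normal model.

| | $\epsilon=0.1$ | $\epsilon=0.2$ | $\epsilon=0.3$ |
|---|---|---|---|
| $B^*(\epsilon)$, attained by (6) | 0.115 | 0.264 | 0.475 |
| Lower bound for every estimator (7) | 0.211 | 0.446 | 0.713 |

The estimator (6) uses $\epsilon$, while (7) does not. A strict improvement is also possible without this information. Let $T^+,T^-:[0,1/2)\to(0,\infty)$ be continuous and satisfy
$$T^+(\epsilon_1)\ge\rho(\epsilon_1,\epsilon_2)T^-(\epsilon_2)\quad\text{for all }\epsilon_1,\epsilon_2. \tag{10}$$
With $m=\lceil\sqrt n\rceil$ and $\kappa=1/\log n$, define for large $n$
$$\widehat r(e)=\inf\{r>0:\widehat A_m(s)\ge(1-e)A(s/r)-\kappa\ \text{ for all }s>0\},$$
$$\widehat\sigma_n^T=\inf_{\sqrt\kappa\le e<1/2}T^+(e)\,\widehat r(e).$$

**PROPOSITION 2.** *Assume (A2), (A3) and (10). For every $\epsilon\in[0,1/2)$, $\alpha\in(0,1]$, $L>0$ and $\eta>0$,*
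$$P\big(T^-(\epsilon)-\eta\le\widehat\sigma_n^T/\sigma\le T^+(\epsilon)+\eta\big)\to1$$
*uniformly over $\mathcal P_n(\epsilon,\alpha,L)$.*

GRZ showed that (7) has breakdown point $1/2$ in their model exactly when $b=3/4$. Each such estimator can be improved at all contamination levels at once.

**THEOREM 3.** *Assume (A3). For every estimator (7) with $b=3/4$, there are continuous $T^\pm$ satisfying (10), with $T^\pm(0)=1$ and*
$$S^-(\epsilon)<T^-(\epsilon)\le1\le T^+(\epsilon)<S^+(\epsilon)\qquad\text{for all }\epsilon\in(0,1/2).$$

### 6.2. Breakdown Point Considerations

The breakdown point $1/2$ of (7) relies on the outliers being scattered at random. Making $k$ isolated interior responses arbitrarily large spoils $2k$ differences, so (7) explodes once $2k>b(n-1)$. Setting $k$ responses equal to their predecessors makes (7) zero once $k\ge(1-b)(n-1)$. Both schemes are allowed in (1)–(2). In that model the asymptotic breakdown point of (7) is thus at most $\min\{b/2,1-b\}\le1/3$, and at most $1/4$ when $b=3/4$.

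By Proposition 2, $\widehat\sigma_n^T$ withstands every $\epsilon<1/2$ in the same model. By Theorem 1, so does the pooled median if $m\to\infty$ and $v_m\to0$.

## 7. Concluding Remarks

Under (A3), we have found the smallest logarithmic maxbias available to any estimator of error scale, and the exact order of the next term for equally spaced designs. The lower bound in Theorem 2(ii) uses unequal $\epsilon_i$ and outliers that depend on the good observations. For identically distributed errors and $\alpha<1$, our bounds on the second term do not match. We have also not determined the constant in that term or a numerical value for $\lambda$, and we make no claim about performance in small samples.

## References

Boente, G., Fraiman, R. and Meloche, J. (1997). Robust plug-in bandwidth estimators in nonparametric regression. *Journal of Statistical Planning and Inference.* **57** 109–142.

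Boente, G., Ruiz, M. and Zamar, R.H. (2010). On a robust local estimator for the scale function in heteroscedastic nonparametric regression. *Statistics and Probability Letters.* **80** 1185–1195.

Cunen, C. and Hjort, N.L. (2026). Variance estimators robust against jumps and fluctuations. arXiv:2611.41092.

Ghement, I., Ruiz, M. and Zamar, R. (2006). Robust estimation of error scale in nonparametric regression models. Technical Report 218, Department of Statistics, University of British Columbia.

González Cázares, J. and Jaramillo, A. (2026). Robust scale estimation in additive noise via weighted order statistics. arXiv:2608.22165.

Grübel, R. (1988). The length of the shorth. *The Annals of Statistics.* **16** 619–628.

He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *The Annals of Statistics.* **21** 314–337.

Huber, P.J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics.* **35** 73–101.

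Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics.* **18** 191–219.

Martin, R.D. and Zamar, R.H. (1989). Asymptotically min-max bias robust M-estimates of scale for positive random variables. *Journal of the American Statistical Association.* **84** 494–501.

Martin, R.D. and Zamar, R.H. (1993). Bias robust estimation of scale. *The Annals of Statistics.* **21** 991–1017.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *The Annals of Probability.* **24** 857–866.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *The Annals of Statistics.* **12** 1215–1230.

Rousseeuw, P.J. and Hubert, M. (1996). Regression-free and robust estimation of scale for bivariate data. *Computational Statistics and Data Analysis.* **21** 67–85.

Strassen, V. (1965). The existence of probability measures with given marginals. *The Annals of Mathematical Statistics.* **36** 423–439.

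Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics.* **36** 646–664.

## Appendix

Assumption (A3) holds throughout. It implies $f_0'<0$ on $(0,\infty)$. Write $q_r(y)=f_0(y/r)/r$, $g_i=g(x_i)$ and $\mathrm{TV}(f,q)=\int(f-q)_+$. Also put
$$A(s,t)=P(|Z_1-t|\le s)=F_0(s+t)+F_0(s-t)-1.$$
The letter $C$ denotes constants that may change from line to line. In upper bounds we take $\sigma=1$, by equivariance.

**LEMMA 1.** *(i) If $r<r'$, then $q_r/q_{r'}$ has a strictly negative derivative on $(0,\infty)$.*

*(ii) The function $\rho$ in (4) is finite, upper semicontinuous and nondecreasing in each argument. There are absolutely continuous $H_1,H_2$ such that*
$$(1-\epsilon_1)F_0+\epsilon_1H_1=(1-\epsilon_2)F_0\big(\cdot/\rho(\epsilon_1,\epsilon_2)\big)+\epsilon_2H_2.$$

*(iii) The function $d(r)=\mathrm{TV}(f_0,q_r)$ satisfies $0\le d(r')-d(r)\le\log(r'/r)$ for $1\le r\le r'$. For $\epsilon\in(0,1/2)$, we have $d(\rho_\epsilon)=\epsilon/(1-\epsilon)$, and (5) holds.*

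PROOF: The logarithmic derivative in (i) is $-\{\psi(y/r)-\psi(y/r')\}/y<0$.

The condition in (4) holds at $r=1$ and fails for large $r$. It is closed in $(\epsilon_1,\epsilon_2,r)$ and weakens as either $\epsilon_j$ grows. This proves the first claim in (ii). By (i), the set where $(1-\epsilon_1)f_0>(1-\epsilon_2)q_\rho$ is an interval $(-s,s)$ with $s\in[0,\infty]$. Hence
$$\int\max\{(1-\epsilon_1)f_0,(1-\epsilon_2)q_\rho\}=(1-\epsilon_1)A(s)+(1-\epsilon_2)\{1-A(s/\rho)\}\le1.$$
Any probability density above this maximum has both representations in (ii).

By (i), $d(r)=\max_s\{A(s)-A(s/r)\}$, and for $r>1$ the maximum is at the unique crossing point. The bound on increments follows from $sA'(s)\le A(s)\le1$. Finally, $d(1)=0$, $d(\infty)=1$, and $\rho_\epsilon$ is the largest $r$ with $d(r)\le\epsilon/(1-\epsilon)$. This gives the rest of (iii). ∎

The next lemma is used in all the upper bounds.

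**LEMMA 2.** *Assume (1)–(2) with $\sigma=1$, and let $0<s_1<s_2$. There is a constant $C_*=C_*(F_0,s_1,s_2)$ such that, for $s\in[s_1,s_2]$ and $u>0$,*
$$P\big(\widehat A_m(s)\le(1-\epsilon)A(s)-C_*v_m-u\big)\le\frac{C_*}{nu^2}, \tag{11}$$
$$P\big(\widehat A_m(s)\ge\epsilon+(1-\epsilon)A(s)+C_*m^{-2/3}+u\big)\le\frac{C_*}{nu^2}. \tag{12}$$
*Moreover, the supremum over all $s>0$ of the distance from $\widehat A_m(s)$ to the interval $[(1-\epsilon)A(s),\ \epsilon+(1-\epsilon)A(s)]$ has expectation at most $C(m^{-1/2}+v_m^{1/2})$.*

PROOF: The function $A(s,t)$ is even in $t$ and strictly decreasing in $|t|$. Its second derivative at $t=0$ is $2f_0'(s)<0$. By compactness there is $c_1>0$ such that
$$c_1\min(1,t^2)\le A(s)-A(s,t)\le C\min(1,t^2),\qquad s\in[s_1,s_2]. \tag{13}$$

Let $\mu_B$ be the minimizers defining $v_m$. Then $n\widehat A_m(s)$ is at least
$$\sum_B\sum_{i\in B}I(i\notin O,\ |Z_i+g_i-\mu_B|\le s).$$
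These indicators are independent, and their sum has mean at least $n\{(1-\epsilon)A(s)-Cv_m\}$. Chebyshev's inequality gives (11).

For (12), fix a block, condition on $O$, and let $k=|B\setminus O|$. We may assume $k\ge1$, since otherwise the quantities below vanish. Put
$$H_B(y)=\sum_{i\in B\setminus O}\{I(Y_i\le y)-F_0(y-g_i)\}.$$
For every $y$ and $r\in(0,\infty]$,
$$E\sup_{|t|\le r}|H_B(y+t)-H_B(y)|^2\le Ck\min(r,1). \tag{14}$$
Indeed, after symmetrizing and conditioning on the responses, the increments on either side of $y$ form a simple random walk. It has one step for each good response within distance $r$ on that side. Doob's inequality and the boundedness of $f_0$ give (14).

Let $N(\mu)=\#\{i\in B\setminus O:|Y_i-\mu|\le s\}$, and let $\widetilde N(\mu)$ be its centred version. Let $\mu_0$ minimize $V(\mu)=\sum_{i\in B\setminus O}\min\{1,(g_i-\mu)^2\}$. Then
$$k\min(1,t^2)\le2V(\mu_0+t)+2V(\mu_0)\le4V(\mu_0+t).$$
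By (13), $\max_\mu N(\mu)\le kA(s)+\widetilde N(\mu_0)+W_B$, where
$$W_B=\sup_t\Big\{\widetilde N(\mu_0+t)-\widetilde N(\mu_0)-\frac{c_1}4k\min(1,t^2)\Big\}\ge0.$$
Inequality (14), applied at $y=\mu_0\pm s$, gives $EW_B^2\le Ck$.

To bound $EW_B$, put $r_j=2^jk^{-1/3}$. The range $|t|\le r_0$ contributes at most $C(kr_0)^{1/2}=Ck^{1/3}$. Since $(x-z)_+\le x^2/(4z)$ for $z>0$, a range $r_j<|t|\le r_{j+1}$ with $r_j\le1$ contributes at most $Ckr_j/(kr_j^2)=C2^{-j}k^{1/3}$. In the same way, $|t|>1$ contributes at most $C$. Thus $EW_B\le Ck^{1/3}$.

Now remove the conditioning. We have $n\widehat A_m(s)\le\sum_BT_B$, where
$$T_B=|B\cap O|+|B\setminus O|A(s)+\widetilde N(\mu_0)+W_B.$$
The $T_B$ do not involve the values of the outliers. They are independent and have variances at most $C|B|$. Their sum has mean at most $n\{\epsilon+(1-\epsilon)A(s)+Cm^{-2/3}\}$. Chebyshev's inequality gives (12).

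For the last claim, note that $|\widetilde N(\mu)|\le2\sup|H_B|$ for all $s$ and $\mu$, and that $E\sup|H_B|\le C|B|^{1/2}$ by (14). The conditional mean of $N(\mu)$ is at most $kA(s)$. At $\mu_B$ it is at least $kA(s)-C\sum_{i\in B}\min(1,|g_i-\mu_B|)$, uniformly in $s$. Sum over blocks, and use the Cauchy–Schwarz inequality and $E(|O|/n-\epsilon)_+\le n^{-1/2}$. ∎

**Proof of Theorem 1:**

Let $s^-\le s^+$ be the two leading terms, so that $p=(1-\epsilon)A(s^+)=\epsilon+(1-\epsilon)A(s^-)$. The derivative $A'$ is bounded away from zero on $[s^-/2,2s^+]$. Also, $\widehat Q_m(p)\le s$ if and only if $\widehat A_m(s)\ge p$. Apply (11) at $s^++C'(v_m+n^{-1/2})$ and (12) at $s^--C'(m^{-2/3}+n^{-1/2})$, with $u=\{2C_*/(n\delta)\}^{1/2}$. For large $C'$, each bound fails with probability at most $\delta/2$. Taking $C\ge C'$ large enough keeps both points in $[s^-/2,2s^+]$. ∎

Lemmas 3 to 6 are needed for Theorem 2(ii). Until the end of the proof of Theorem 2, fix $\epsilon\in(0,1/2)$ and write $\rho=\rho_\epsilon$, $c=c_\epsilon$ and $t_\epsilon=\epsilon/(1-\epsilon)$. For small $\tau>0$, put
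$$\omega=\frac{|f_0'(c)|}{4cf_0(c)},\quad \gamma=\frac{|f_0'(c)|}{18},\quad h=\frac{\tau|f_0'(c)|}{f_0(c)},\quad \bar\rho=\rho\exp(\omega\tau^2),\quad q=q_{\bar\rho}.$$

The plan is to shift $f_0$ by $\pm\tau$ and tilt $q$ near $\pm c$, which increases their overlap by order $\tau^2$. We then remove the tilt exactly, using only changes that the outliers can conceal.

**LEMMA 3.** *There are constants $M,C_0>0$ with the following property. Let $J=[c-M\tau,c+M\tau]$ and $q^\xi=q\{1+\xi h(I_J-I_{-J})\}$ for $\xi=\pm1$. For all small $\tau$, the $q^\xi$ are densities, and*
$$\mathrm{TV}\big(f_0(\cdot-\mu),q\big)\le t_\epsilon+C_0\tau^2\quad\text{for }|\mu|\le\tau, \tag{15}$$
$$\mathrm{TV}\big(f_0(\cdot-\xi\tau),q^\xi\big)\le t_\epsilon-6\gamma\tau^2. \tag{16}$$

PROOF: The perturbation $q^\xi-q$ is odd, so $q^\xi$ is a density once $h<1$.

Put $u_0=f_0-q_\rho$. By Lemma 1(i), $u_0(y)$ has the sign of $c-|y|$, and $u_0'(c)<0$. On $[-3c,3c]$ we have $f_0(\cdot-\mu)-q=u_0+O(\tau)$ uniformly. So for large $M$, the two functions have the same sign on $[-3c,3c]\setminus(J\cup-J)$.

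This remains true for $|y|\ge3c$. There $f_0(y-\mu)\le f_0((1-\tau/(3c))y)$. For small $\tau$, the ratio of the right side to $q(y)$ decreases in $|y|$ by Lemma 1(i), and it is below $1$ at $3c$.

It follows that both $u=f_0(\cdot-\mu)-q$ and $u=f_0(\cdot-\xi\tau)-q^\xi$ satisfy
$$\int u_+\le\int_{-c}^cu+\int_{J\cup-J}|u-u_0|.$$
In the first case, the first term is at most $A(c)-A(c/\bar\rho)=t_\epsilon+O(\tau^2)$, and the second is $O(\tau^2)$. This proves (15).

In the second case, the choice of $h$ and the identity $q_\rho(c)=f_0(c)$ give $u-u_0=o(\tau)$ uniformly on $J\cup-J$. The second term is therefore $o(\tau^2)$. The first equals
$$A(c,\tau)-A(c/\bar\rho)=t_\epsilon-|f_0'(c)|\tau^2+2cf_0(c)\omega\tau^2+o(\tau^2)=t_\epsilon-9\gamma\tau^2+o(\tau^2).$$
This proves (16). ∎

The next proof is the sequential coupling of Marton (1996).

**LEMMA 4.** *Let $0<h\le1/2$. The equal mixture of the two laws $\mathrm{Bin}(k,(1\pm h)/2)$ and the law $\mathrm{Bin}(k,1/2)$ have a coupling $(U,U')$ with $E|U-U'|\le k^{3/2}h^2$.*

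PROOF: Write $U$ as a sum of $k$ coins with success probability $(1+\xi h)/2$, where $\xi$ is a uniform sign. Let $M_j$ be the conditional mean of $\xi$ given the first $j$ coins. Given those coins, the next has success probability $(1+hM_j)/2$. Generating it and a fair coin from one fresh uniform variable gives a mismatch with probability $hE|M_j|/2$.

Now $E|M_j|$ is the total variation distance between the laws of the first $j$ coins under $\xi=1$ and $\xi=-1$. Their Kullback–Leibler divergence is $jh\log\frac{1+h}{1-h}\le3jh^2$. Pinsker's inequality gives $E|M_j|\le2h\sqrt k$. Summing over $j$ finishes the proof. ∎

The following lemma converts a bound on an expected discrepancy into a bound that holds with overwhelming probability.

**LEMMA 5.** *Fix $\eta\in(0,1/2)$, and let $K$ be sufficiently large in terms of $\eta$. Let $\eta\le\pi'\le\pi\le1-\eta$ and $\Delta=K(\pi-\pi')\le K^{2/5}$. Suppose that finitely supported integer variables $U,U'$ satisfy $E|U-U'|\le\Delta/2$ and, for some integer $u_0$,*
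$$P(|U-u_0|>K^{2/5})+P(|U'-u_0|>K^{2/5})\le\zeta.$$
*Then the product laws $\mathcal L(U)\otimes\mathrm{Bin}(K,\pi)$ and $\mathcal L(U')\otimes\mathrm{Bin}(K,\pi')$ have a coupling $((U,N),(U',N'))$ with*
$$P(|U-U'|>N-N')\le\zeta+\exp(-2K^{1/10}).$$

PROOF: We use the finite form of the theorem of Strassen (1965). Two laws $P,P'$ have a coupling that violates a relation with probability at most $\zeta'$, provided $P(\mathcal E)\le P'(\mathcal E')+\zeta'$ for every set $\mathcal E$. Here $\mathcal E'$ is the set of points related to some point of $\mathcal E$.

For nonempty $\mathcal E$, put $\varphi(u')=\max_{(u,j)\in\mathcal E}\{j-|u-u'|\}$. This function is integer valued and 1-Lipschitz. We have $\mathcal E\subset\{(u,j):j\le\varphi(u)\}$ and $\mathcal E'=\{(u',j'):j'\le\varphi(u')\}$.

Let $G_v$ and $b_v$ be the distribution function and probability function of $\mathrm{Bin}(K,v)$. Truncate $U$ and $U'$ at $u_0\pm\lfloor K^{2/5}\rfloor$. This costs at most $\zeta$ and does not increase $E|U-U'|$. It remains to show that the truncated variables satisfy
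$$EG_\pi(\varphi(U))\le EG_{\pi'}(\varphi(U'))+\exp(-2K^{1/10}). \tag{17}$$

Both arguments lie within $K^{2/5}$ of $j_0=\varphi(u_0)$. Suppose first that $|j_0-K\pi'|>2K^{11/20}$. By Hoeffding's inequality, either the left expectation is at most $\exp(-2K^{1/10})$, or the right one is at least $1-\exp(-2K^{1/10})$. So (17) holds.

Otherwise, $|j-Kv|\le4K^{11/20}$ whenever $|j-j_0|\le K^{2/5}$ and $v\in[\pi',\pi]$. On this range,
$$\log\frac{b_v(j+1)}{b_v(j)}=O(K^{-9/20}),\qquad \frac{\partial}{\partial v}\log b_v(j)=O(K^{11/20}).$$
Since $\pi-\pi'\le K^{-3/5}$, we get $b_v(j)=\bar b\{1+O(K^{-1/20})\}$, where $\bar b=b_{\pi'}(j_0)$. Therefore, uniformly,
$$G_{\pi'}(j)-G_\pi(j)=\int_{\pi'}^\pi\frac{K-j}{1-v}\,b_v(j)\,dv=(1+o(1))\bar b\Delta$$
and
$$|G_{\pi'}(\varphi(U))-G_{\pi'}(\varphi(U'))|\le(1+o(1))\bar b\,|U-U'|.$$
The right expectation in (17) thus exceeds the left by at least $(1/2-o(1))\bar b\Delta\ge0$. ∎

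Let the symbol $*$ mark an outlier. For a density $f$, write $[f]_e$ for the law on $\mathbb R\cup\{*\}$ with mass $e$ at $*$ and density $(1-e)f$ on $\mathbb R$. Call two vectors *compatible* if they agree at every coordinate where neither equals $*$.

We use one elementary construction. Suppose that two laws on $\mathbb R\cup\{*\}$ have densities $a_1,a_2$ on $\mathbb R$, with
$$\int\max(a_1,a_2)\le1. \tag{18}$$
Give $(y,y)$ the density $\min(a_1,a_2)$, give $(y,*)$ the density $(a_1-a_2)_+$, and give $(*,y)$ the density $(a_2-a_1)_+$. Put the remaining mass on $(*,*)$. This is a coupling whose two components are always compatible.

**LEMMA 6.** *There is $\theta_0>0$ with the following property. Fix $0<\theta\le\theta_0$, and put $\tau=\theta m^{-1/3}$ and $\epsilon'=\epsilon-\gamma\tau^2$. For all large $m$, there are a uniform sign $\xi$ and random vectors $X,X'$ of length $m$ such that:*

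*(i) given $\xi$, the $X_i$ are independent with law $[f_0(\cdot-\xi\tau)]_{\epsilon'}$;*

*(ii) unconditionally, the $X_i'$ are independent with law $[q]_{\epsilon'}$;*

*(iii) $X$ and $X'$ are compatible with probability at least $1-\exp(-m^{1/20})$.*

PROOF: *Step 1: a preliminary coupling.* Let $w$ be the uniform density on $[2c,3c]$. On that interval $q_\rho>f_0$. Hence there is a constant $\pi_0>0$ such that, for small $\tau$,
$$\pi_0w\le(1-\epsilon')\{q^\xi-f_0(\cdot-\xi\tau)\}_+. \tag{19}$$
Take $a_1=(1-\epsilon')f_0(\cdot-\xi\tau)$ and $a_2=(1-\epsilon')q^\xi+\gamma\tau^2w$. Using (16), $(1-\epsilon)(1+t_\epsilon)=1$ and $\epsilon<1/2$, we obtain
$$\int\max(a_1,a_2)\le(1-\epsilon+\gamma\tau^2)(1+t_\epsilon-6\gamma\tau^2)+\gamma\tau^2\le1.$$
Given $\xi$, draw independent compatible pairs $(X_i,X_i^\circ)$ by the construction following (18).

By (19), the density of $(*,y)$ is at least $(\pi_0+\gamma\tau^2)w(y)$. Split off this component and label it $\mathsf w$. In particular, *label $\mathsf w$ implies $X_i=*$*. Label the other coordinates $+$, $-$, $*$ or $\mathsf o$, according as $X_i^\circ$ lies in $J$, lies in $-J$, equals $*$, or does none of these.

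Put $\nu=(1-\epsilon')\int_{J\cup-J}q$, which is of exact order $\tau$. Given $\xi$, the labels have the probabilities in the first row below.

| Label | $+$ | $-$ | $\mathsf w$ | $*$ | $\mathsf o$ |
|---|---|---|---|---|---|
| Present | $\nu(1+\xi h)/2$ | $\nu(1-\xi h)/2$ | $\pi_0+\gamma\tau^2$ | $\epsilon'-\gamma\tau^2$ | $1-\nu-\pi_0-\epsilon'$ |
| Target | $\nu/2$ | $\nu/2$ | $\pi_0$ | $\epsilon'$ | $1-\nu-\pi_0-\epsilon'$ |

The law of $X_i^\circ$ given its label does not depend on $\xi$. Its density is proportional to $qI_{\pm J}$ for labels $\pm$, to $w$ for $\mathsf w$, and to $(1-\epsilon')qI_{(J\cup-J)^c}-\pi_0w$ for $\mathsf o$. Mixing these laws with the target probabilities gives exactly $[q]_{\epsilon'}$.

*Step 2: coupling the counts.* Let $k$ count the labels $+$ or $-$, and let $U$ count the labels $+$. Let $K$ count the labels $\mathsf w$ or $*$, and let $N$ count the labels $\mathsf w$. The pair $(k,K)$ is independent of $\xi$ and has the same law under both rows.

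Given $(k,K)$, the variables $U$ and $N$ are independent. The first has the mixture law of Lemma 4, and $N\sim\mathrm{Bin}(K,\pi)$. Their target counterparts are independent, with $U'\sim\mathrm{Bin}(k,1/2)$ and $N'\sim\mathrm{Bin}(K,\pi')$. Here
$$\pi=\frac{\pi_0+\gamma\tau^2}{\pi_0+\epsilon'},\qquad\pi'=\frac{\pi_0}{\pi_0+\epsilon'}.$$

By Chernoff's bound, $k\le2m\nu$ and $K\ge m(\pi_0+\epsilon')/2$, except with probability at most $\exp(-c_\theta m^{2/3})$ for some $c_\theta>0$. On this event, $\Delta=K(\pi-\pi')$ satisfies $\gamma m\tau^2/2\le\Delta=O(m^{1/3})$. Also,
$$k^{3/2}h^2\le Cm^{3/2}\tau^{7/2}=C\theta^{3/2}m\tau^2,$$
with $C$ independent of $\theta$. Choose $\theta_0$ so that $C\theta_0^{3/2}\le\gamma/4$. Lemma 4 then supplies a coupling with $E|U-U'|\le\Delta/2$.

Since $k=O(m^{2/3})$ and $kh=O(m^{1/3})$, Hoeffding's inequality verifies the tail condition of Lemma 5 with $u_0=\lfloor k/2\rfloor$ and $\zeta=\exp(-c'_\theta m^{2/15})$. Use the coupling of that lemma to draw $(U',N')$ given $(k,K,U,N)$, with fresh randomness. For exceptional $(k,K)$, use the independent coupling. The new counts have exactly the target law. For large $m$,
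$$|U-U'|\le N-N' \tag{20}$$
holds with probability at least $1-\exp(-m^{1/20})$.

*Step 3: changing the labels.* Suppose that (20) holds and $U\ge U'$. Make the following changes, choosing coordinates uniformly at random:

- change $U-U'$ labels from $+$ to $*$;
- change $U-U'$ labels from $\mathsf w$ to $-$;
- change a further $N-N'-(U-U')$ labels from $\mathsf w$ to $*$.

If $U<U'$, do the same with $|U-U'|$, interchanging $+$ and $-$. The counts of $+,-,\mathsf w,*$ become $U',k-U',N',K-N'$. If (20) fails, arrange labels with these counts uniformly at random.

The old label vector is exchangeable, and the procedure treats coordinates symmetrically. So the new vector is exchangeable, and its counts have the target multinomial law. Its coordinates are therefore independent with the target probabilities.

Set $X_i'=X_i^\circ$ where the label is unchanged. Elsewhere, draw $X_i'$ afresh from the law attached to its new label. The relabelling used only labels and fresh randomness. Hence, given the new labels, the $X_i'$ are independent with the attached laws. This proves (ii).

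The vector $X$ was never changed, which gives (i). On the event (20), each changed coordinate has either $X_i'=*$, or old label $\mathsf w$ and hence $X_i=*$. This proves (iii). ∎

**Proof of Theorem 2:**

*Part (i).* Take $C_*$ from Lemma 2 for the interval $[c/(3\rho),3c]$, and set $\lambda=C_*+1$. By (5), there is $c_0>0$ such that, for $0<u\le1$,
$$(1-\epsilon)A(ce^u)\ge p_\epsilon+c_0u,\qquad \epsilon+(1-\epsilon)A(ce^{-u}/\rho)\le p_\epsilon-c_0u.$$

If $\log\widehat\sigma_n^*\le-B^*(\epsilon)-u$, then $\widehat A_m(ce^{-u}/\rho)\ge p_\epsilon+\lambda m^{-2/3}$ for some $m\in\mathcal M_n$. By (12), this has probability at most
$$\sum_{m\in\mathcal M_n}\frac{C_*}{n(c_0u+m^{-2/3})^2}\le\frac{C}{nu}\sum_{m\in\mathcal M_n}m^{2/3}\le\frac C{u\sqrt n}.$$

Put $r_n=n^{-2\alpha/(3\alpha+1)}\ge n^{-1/2}$, and choose $m\in\mathcal M_n$ within a factor two of $n^{3\alpha/(3\alpha+1)}$. Then $\lambda m^{-2/3}+C_*v_m\le Cr_n$. If $\log\widehat\sigma_n^*>B^*(\epsilon)+u$, then $\widehat A_m(ce^u)<p_\epsilon+\lambda m^{-2/3}$. By (11), this has probability at most $C_*/\{n(c_0u-Cr_n)^2\}$ when $c_0u>Cr_n$.

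For $u=C_1r_n$ with $C_1$ large, both probabilities are at most $\delta/2$.

*Part (ii).* Put $\beta=\gamma/(4C_0)$, and fix $0<\theta\le\theta_0$ with $2\theta\beta^{-\alpha}\le L$. Let
$$m=\lceil n^{3\alpha/(3\alpha+1)}\rceil,\qquad \ell=\lceil\beta m\rceil,\qquad\tau=\theta m^{-1/3}.$$
Starting at $0$, place as many adjacent intervals of length $(m+2\ell)/n$ as fit in $[0,1]$. Their number tends to infinity. Give the $j$th interval an independent uniform sign $\xi_j$, and on that interval set
$$g_\xi(x)=\xi_j\tau\min\{1,\ n\,\mathrm{dist}(x,\text{endpoints})/\ell\}.$$
Set $g_\xi=0$ elsewhere. Then
$$|g_\xi(x)-g_\xi(y)|\le2\tau(n/\ell)^\alpha|x-y|^\alpha\le2\theta\beta^{-\alpha}|x-y|^\alpha,$$
so (A1) holds with $\sigma=1$.

Each interval contains $m$ central design points at which $g_\xi=\xi_j\tau$. At these points take $\epsilon_i=\epsilon-\gamma\tau^2$, and use Lemma 6 independently for each interval.

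At every other point take $\epsilon_i=\epsilon+C_0\tau^2$. Since $(1-\epsilon_i)(1+t_\epsilon+C_0\tau^2)\le1$, (15) and (18) give a compatible coupling of $[f_0(\cdot-g_\xi(x_i))]_{\epsilon_i}$ and $[q]_{\epsilon_i}$. Given the signs, draw these pairs independently of each other and of the central pairs. The second marginal does not depend on the signs.

Condition (2) holds for large $n$. Indeed, each interval contributes $(-\gamma m+2C_0\ell)\tau^2=-(\gamma/2+o(1))m\tau^2$ to $\sum_i(\epsilon_i-\epsilon)$, and the leftover points contribute $O(m\tau^2)$ in total.

We now have vectors $X,X'$ of length $n$. Given the signs, the $X_i$ are independent with laws $[f_0(\cdot-g_\xi(x_i))]_{\epsilon_i}$. Unconditionally, the $X_i'$ are independent with laws $[q]_{\epsilon_i}$. The vectors are compatible with probability at least $1-n\exp(-m^{1/20})=1-o(1)$.

Form $Y$ from $X$ by replacing each $*$ with the corresponding entry of $X'$, or with $0$ if that entry is also $*$. Form $Y'$ from $X'$ in the same way. Supply independent unused errors $Z_i$ at the outlier positions. Given the signs, $Y$ follows a model in $\mathcal P_n(\epsilon,\alpha,L)$ with $g=g_\xi$ and $\sigma=1$. Unconditionally, $Y'$ follows a model in that class with $g=0$ and $\sigma=\bar\rho$. Compatibility implies $Y=Y'$.

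If $r<\frac12\log\bar\rho$, no estimate is within logarithmic distance $r$ of both $1$ and $\bar\rho$. Hence
$$P\big(|\log\widehat\sigma(Y)|>r\big)+P\big(|\log(\widehat\sigma(Y')/\bar\rho)|>r\big)\ge1-o(1)>2\delta.$$
The first probability is an average over models in the class. Therefore
$$R_\delta\ge\tfrac12\log\bar\rho=B^*(\epsilon)+\tfrac12\omega\theta^2m^{-2/3},$$
which proves (ii).

*Part (iii).* Take $g=0$, $r=\rho e^u$ with $u>0$, and the error densities
$$k_1=(1-\epsilon)f_0+\epsilon\frac{(q_r-f_0)_+}{d(r)},\qquad k_2=(1-\epsilon)q_r+\epsilon\frac{(f_0-q_r)_+}{d(r)}.$$
They define models in $\mathcal P_n^0$ with scales $1$ and $r$. We have $k_1-k_2=\{1-\epsilon-\epsilon/d(r)\}(f_0-q_r)$, and the factor in braces is $O(u)$ by Lemma 1(iii). Since $k_1+k_2\ge(f_0+q_r)/2$,
$$\int(\sqrt{k_1}-\sqrt{k_2})^2\le\int\frac{(k_1-k_2)^2}{k_1+k_2}\le Cu^2.$$
The laws of the two samples are thus within total variation distance $Cu\sqrt n$. For $u=2C_2n^{-1/2}$ with $C_2$ small, this is below $1-2\delta$. The argument ending part (ii) gives $R_\delta\ge\frac12\log r=B^*(\epsilon)+C_2n^{-1/2}$. ∎

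**Proof of Proposition 1:**

The density $f^*$ of $Z_2-Z_1$ is symmetric and unimodal, being a convolution of two such densities. Put
$$\Gamma(s)=1-E\chi\Big(\frac{Z_2-Z_1}{as}\Big)=s\int\{1-\chi(y/a)\}f^*(sy)\,dy.$$
Then $\Gamma$ is increasing, $\Gamma(s)/s$ is nonincreasing, and $\Gamma(1)=1-b$. If $S^+$ is finite, (8) reads $\Gamma(S^+)=\Gamma(1)/(1-\epsilon)^2$. Hence $S^+\ge(1-\epsilon)^{-2}$.

For the second claim, we may assume $S^+(\epsilon_1)<\infty$ and $S^-(\epsilon_2)>0$. Let $U_1,U_2$ be independent with the common distribution in Lemma 1(ii). The function $\Lambda(s)=E\chi((U_2-U_1)/(as))$ is nonincreasing.

Expand $\Lambda$ using the first representation of that distribution. By (8) and $\chi\le1$, we have $\Lambda(S^+(\epsilon_1))\le b$. The inequality is strict if $\epsilon_1>0$, because a nominal error and an independent contaminating error are close with positive probability.

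Now use the second representation. By symmetry and unimodality, $E\chi((Z_1-t)/s)\ge E\chi(Z_1/s)$ for every $t$. So (9) gives $\Lambda(\rho(\epsilon_1,\epsilon_2)S^-(\epsilon_2))\ge b$. This is strict if $\epsilon_2>0$, because two independent draws from $H_2$ differ almost surely.

At least one inequality is strict, and the claim follows from the monotonicity of $\Lambda$. ∎

**Proof of Proposition 2:**

By the last claim of Lemma 2 and Markov's inequality, with probability tending to one uniformly,
$$(1-\epsilon)A(s)-\kappa\le\widehat A_m(s)\le\epsilon+(1-\epsilon)A(s)+\kappa\quad\text{for all }s>0.$$
We work on this event. For $e=\max(\epsilon,\sqrt\kappa)$ we have $\widehat r(e)\le1$. Hence $\widehat\sigma_n^T\le T^+(\max(\epsilon,\sqrt\kappa))$.

For the lower bound, put $\bar\epsilon=\epsilon+2\sqrt\kappa$, which is below $1/2$ for large $n$. Let $e\ge\sqrt\kappa$, and let $r$ belong to the set defining $\widehat r(e)$. We claim that
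$$(1-e)A(s/r)\le\bar\epsilon+(1-\bar\epsilon)A(s)\quad\text{for all }s>0.$$
If $A(s)\le1-\sqrt\kappa$, this follows from $(1-e)A(s/r)\le\epsilon+(1-\epsilon)A(s)+2\kappa$. Otherwise, the left side is at most $1-\sqrt\kappa<A(s)$.

By (4), $1/r\le\rho(e,\bar\epsilon)$. Then (10) gives $T^+(e)r\ge T^-(\bar\epsilon)$, and so $\widehat\sigma_n^T\ge T^-(\bar\epsilon)$. The continuity of $T^\pm$ completes the proof. ∎

**Proof of Theorem 3:**

For $b=3/4$, equations (8) and (9) have solutions for all $\epsilon\in[0,1/2)$. Their left sides are jointly continuous and strictly decreasing in $s$, so $S^\pm$ are continuous. The equations also give $S^\pm(0)=1$, and show that $S^+(\epsilon)\to\infty$ and $S^-(\epsilon)\to0$ as $\epsilon\to1/2$.

Define
$$\Psi(\epsilon_1,\epsilon_2)=\log S^+(\epsilon_1)-\log S^-(\epsilon_2)-\log\rho(\epsilon_1,\epsilon_2).$$
By Lemma 1 and Proposition 1, $\Psi$ is lower semicontinuous on $[0,1/2)^2$, zero at the origin and positive elsewhere.

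Suppose one argument stays in a compact subset of $(0,1/2)$ and the other tends to $1/2$. Then $\rho$ stays bounded, so $\Psi\to\infty$ uniformly. Consequently,
$$\Psi_1(\epsilon)=\inf_e\Psi(\epsilon,e),\qquad \Psi_2(\epsilon)=\inf_e\Psi(e,\epsilon)$$
are bounded away from zero on compact subsets of $(0,1/2)$.

We can therefore choose continuous $w_1,w_2$ on $[0,1/2)$ with $w_j(0)=0$ and $0<w_j\le\Psi_j/2$ on $(0,1/2)$. Set $T^+=S^+\exp(-w_1)$ and $T^-=S^-\exp(w_2)$. Since $w_1(\epsilon_1)+w_2(\epsilon_2)\le\Psi(\epsilon_1,\epsilon_2)$, condition (10) holds. Setting either argument in (10) to zero gives $T^-\le1\le T^+$. The strict inequalities follow from $w_j>0$. ∎
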